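# A One-Inequality Proof of the Reduced Vertex Theorem for Interval Semidefinite Programs

Claude

*Autonomous unpublished manuscript*

**Abstract** Consider a semidefinite program with $m$ variables whose $n\times n$ symmetric coefficient matrices have entries in independent bounded intervals. Calafiore and Dabbene proved that its robust version is equivalent to an ordinary semidefinite program with $m$ slack variables and $2^{n-1}$ matrix inequalities. We give a short, self-contained proof of this theorem in full generality. Necessity is a substitution, and sufficiency follows by summing one scalar inequality. The sign matrices are those of Hertz and Rohn, but no auxiliary lemma, worst-case computation or theorem on interval matrices is used. The same argument gives the known vertex result for linearly transformed interval uncertainty.

**Keywords** Robust optimization · Semidefinite programming · Interval matrices · Vertex results

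## 1 Introduction

A semidefinite program (SDP) asks for the least value of a linear cost $c^\top x$ over the vectors $x\in\mathbb R^m$ satisfying a linear matrix inequality (LMI)

$$
F_0+\sum_{k=1}^m x_kF_k\preceq 0,
$$

with symmetric $n\times n$ coefficients. If each entry of each $F_k$ is known only up to an interval, a robust solution must satisfy infinitely many such inequalities. Convexity reduces them to the vertices of the uncertainty box, of which there can be $2^{(m+1)n(n+1)/2}$. The main theorem of Calafiore and Dabbene [1, Theorem 2.1] states that $2^{n-1}$ inequalities are enough, once $m$ slack variables are added.

The purpose of this note is to prove that theorem in a single step. The uncertain part of the quadratic form of the LMI is a sum of products

$$
(\text{decision variable})\times(\text{uncertain entry})\times(v_iv_j).
$$

The reduced problem contains one device for each factor. A slack variable bounds the modulus of the first, an interval radius bounds the modulus of the second, and a pair of signs turns the third into its modulus. We apply the three devices at once to each product and add the results.

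Section 2 contains the theorem and its complete proof. Section 3 carries the argument over to linearly transformed uncertainty. Section 4 shows by two small examples that two natural further shortcuts fail.

### 1.1 Related Literature

The sign vertices go back to Hertz [2] and Rohn [3], who treated one symmetric interval matrix with no decision variables. Rohn's criterion is the case $m=0$ of Theorem 2.1 below; see also [4, Theorem 1]. Alamo et al. [5] used sign matrices for LMIs arising in robust control. Bounding the moduli of the decision variables by slack variables is standard in robust linear programming [6, 7].

The proof in [1] has three stages. Lemma 2.2 there computes the maximum of the quadratic form over the uncertainty and exhibits maximizers. Corollary 2.1 converts the resulting condition into vertex inequalities for fixed $x$. The proof of the theorem then repeats the sign argument with the slack variables, adds a monotonicity estimate, and returns to the lemma.

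The shortest alternative that we can assemble from published results starts from Rohn's criterion. One checks that, for fixed $x$, the total perturbation ranges over a symmetric interval matrix. One then applies the criterion to this interval matrix and to the larger one determined by the slack variables, and compares the two. This leaves the essential step inside the cited criterion, whose proof must be added to obtain a complete argument.

Our proof replaces these stages by one estimate. It is Rohn's estimate with one more factor, so the design theorem takes essentially no more work than his special case. The theorem, the choice of signs and the vertex perturbations used for necessity all belong to the works just cited. The contribution is the removal of the intermediate statements, and we know of no shorter complete proof.

### 1.2 Notations

We write $\mathbb S^n$ for the real symmetric $n\times n$ matrices and $[X]_{ij}$ for the entries of $X$. The symbols $\le$ and $|\cdot|$ act entrywise, whereas $X\preceq0$ means that $v^\top Xv\le0$ for every $v$. We set $\operatorname{sign}(t)=1$ for $t\ge0$ and $\operatorname{sign}(t)=-1$ for $t<0$. Finally,

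$$
\mathcal S_1^n\doteq\{\operatorname{diag}(s_1,\dots,s_n):\ s_1=1,\ s_2,\dots,s_n\in\{-1,1\}\},
$$

which is a set of $2^{n-1}$ matrices.

## 2 Interval SDPs

Let $\bar F_k,B_k\in\mathbb S^n$, $k=0,\dots,m$, be given, with $B_k\ge0$ entrywise. We call $\Delta=(\Delta_0,\dots,\Delta_m)$ *admissible* if $\Delta_k\in\mathbb S^n$ and $|\Delta_k|\le B_k$ for every $k$. For $x,\xi\in\mathbb R^m$, we adopt the convention $x_0=\xi_0=1$ and define

$$
\bar F(x)\doteq\sum_{k=0}^m x_k\bar F_k,\qquad
F(x,\Delta)\doteq\bar F(x)+\sum_{k=0}^m x_k\Delta_k,\qquad
B(\xi)\doteq\sum_{k=0}^m\xi_kB_k .
$$

**Problem 2.1** (Robust Interval SDP) For a given $c\in\mathbb R^m$, minimize $c^\top x$ subject to

$$
F(x,\Delta)\preceq0\quad\text{for all admissible }\Delta. \tag{1}
$$

### 2.1 The Reduced Vertex Theorem

**Theorem 2.1** (Calafiore and Dabbene [1]) *A vector $x\in\mathbb R^m$ satisfies (1) if and only if there exists $\xi\in\mathbb R^m$ such that*

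$$
\bar F(x)+SB(\xi)S\preceq0,\qquad \forall S\in\mathcal S_1^n, \tag{2a}
$$

$$
-\xi_k\le x_k\le\xi_k,\qquad k=1,\dots,m. \tag{2b}
$$

*Hence Problem 2.1 is equivalent to the SDP of minimizing $c^\top x$ over $(x,\xi)$ subject to (2): the two have the same feasible vectors $x$ and the same cost.*

*Proof* Assume (1) and take $\xi=|x|$, so that (2b) holds. For $S\in\mathcal S_1^n$, the choice $\Delta_k=\operatorname{sign}(x_k)SB_kS$ is admissible and gives $F(x,\Delta)=\bar F(x)+SB(\xi)S$. Thus (2a) holds.

Conversely, assume (2), and fix an admissible $\Delta$ and a vector $v\in\mathbb R^n$. Since $v$ and $-v$ give the same value of a quadratic form, we may suppose $v_1\ge0$. Then $S=\operatorname{diag}(\operatorname{sign}(v_1),\dots,\operatorname{sign}(v_n))$ lies in $\mathcal S_1^n$, and for all $i,j$ and $k=0,\dots,m$,

$$
x_k\,[\Delta_k]_{ij}\,v_iv_j\ \le\ \xi_k\,[B_k]_{ij}\,|v_iv_j|\ =\ \xi_k\,[SB_kS]_{ij}\,v_iv_j . \tag{3}
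$$

Summing over $i,j,k$ and adding $v^\top\bar F(x)v$ gives

$$
v^\top F(x,\Delta)v\ \le\ v^\top\bigl(\bar F(x)+SB(\xi)S\bigr)v\ \le\ 0. \qquad\square
$$

*Remark 2.1* (Robust Feasibility) The first half of the proof produces $\xi=|x|$, and the second half accepts this value. Therefore a given $x$ satisfies (1) exactly when (2a) holds with $\xi=|x|$. This is Corollary 2.1 of [1], and for $m=0$ it is Rohn's criterion. Both are thus consequences of the proof, and neither is used in it.

## 3 SDPs with Linearly Transformed Interval Uncertainty

The argument also applies when the uncertainty acts on a linear image of $v$. In this section $x$ is fixed.

**Proposition 3.1** *Let $A\in\mathbb S^n$, $P\in\mathbb R^{N\times n}$ and $C\in\mathbb S^N$, with $C\ge0$ entrywise. Then $A+P^\top ZP\preceq0$ for all $Z\in\mathbb S^N$ with $|Z|\le C$ if and only if*

$$
A+P^\top SCSP\preceq0,\qquad\forall S\in\mathcal S_1^N. \tag{4}
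$$

*Proof* For necessity, take $Z=SCS$. For sufficiency, fix $Z$ and $v$, and put $w=Pv$. Changing the sign of $v$ if needed, suppose $w_1\ge0$, and let $S=\operatorname{diag}(\operatorname{sign}(w_1),\dots,\operatorname{sign}(w_N))$. Then

$$
[Z]_{ij}w_iw_j\le[C]_{ij}|w_iw_j|=[SCS]_{ij}w_iw_j .
$$

Summing over $i,j$ gives $v^\top(A+P^\top ZP)v\le v^\top(A+P^\top SCSP)v\le0$. $\square$

*Remark 3.1* (Rectangular Uncertainty) Let $L\in\mathbb R^{n\times p}$, $R(x)\in\mathbb R^{q\times n}$ and $B\in\mathbb R^{p\times q}$, with $B\ge0$. Choose

$$
A=\bar F(x),\qquad
P=\begin{bmatrix}L^\top\\ R(x)\end{bmatrix},\qquad
C=\begin{bmatrix}0&B\\ B^\top&0\end{bmatrix}.
$$

The symmetric matrices $Z$ with $|Z|\le C$ are those with zero diagonal blocks and an upper right block $\Delta$ satisfying $|\Delta|\le B$. For $S=\operatorname{diag}(S_L,S_R)$, the upper right block of $SCS$ is $S_LBS_R$. Proposition 3.1 therefore says that

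$$
\bar F(x)+L\Delta R(x)+R^\top(x)\Delta^\top L^\top\preceq0
$$

holds for all $|\Delta|\le B$ if and only if it holds for the at most $2^{p+q-1}$ matrices $\Delta=S_LBS_R$, where $S_L\in\mathcal S_1^p$ and $S_R$ is any $q\times q$ diagonal sign matrix. This is Theorem 3.1 of [1].

## 4 Numerical Examples

In (3), the matrix $S$ depends on $v$. One might hope to avoid this choice by comparing matrices directly in the semidefinite order. The next examples rule out the two obvious ways of doing so.

*Example 4.1* (Slack Variables Cannot Be Removed Vertex by Vertex) Take $n=2$, $m=1$ and

$$
B_0=\bar F_1=0,\qquad B_1=-\bar F_0=\begin{bmatrix}0&1\\1&0\end{bmatrix}.
$$

For $x=0$, $\xi=1$ and $S=I$, we have $\bar F(x)+SB(\xi)S=0$, while $\bar F(x)+SB(|x|)S=-B_1$ is indefinite. A single inequality in (2a) therefore need not survive the replacement of $\xi$ by $|x|$. Estimate (3) avoids this difficulty because it uses each $S$ only on vectors with the matching sign pattern.

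*Example 4.2* (Convex Combinations Do Not Suffice) Take $n=3$, $m=0$ and $B_0=ee^\top-I$, where $e=(1,1,1)^\top$. The perturbation $\Delta_0=-B_0$ is admissible. Suppose that $\Delta_0\preceq M$ for some convex combination $M$ of the matrices $SB_0S$. Then $M-\Delta_0$ is positive semidefinite with zero trace, so $M=\Delta_0$. This is impossible, because

$$
e^\top\Delta_0e=-6,\qquad e^\top SB_0Se=(\operatorname{tr}S)^2-3\ge-2\quad\text{for every }S\in\mathcal S_1^3 .
$$

Hence an admissible perturbation need not be dominated by any average of the reduced vertices.

## 5 Conclusions

For independent symmetric interval uncertainty, the reduced vertex theorem of Calafiore and Dabbene follows from one substitution and the scalar inequality (3). That inequality handles the slack variables, the interval bounds and the sign vertices together, so no separate feasibility result is needed. Applied to a linear image of the test vector, the same estimate yields the $2^{p+q-1}$ vertex conditions for a linearly transformed $p\times q$ interval matrix.
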